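\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\ket}[1]{\lvert #1\rangle}

\title{Quantum Composite Hypothesis Testing\\ without the Remez Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof, from first principles, of the query lower bound of Liu and Wang for quantum composite hypothesis testing with small error. Their proof rests on the Remez inequality for trigonometric polynomials. Ours uses the fundamental theorem of algebra and one elementary integral: a change of variable turns the acceptance probability into a monic polynomial over a fixed denominator, and we integrate its logarithm one root at a time. The proof covers all measurable hypothesis sets and all error probabilities below $1/2$, and gives the constant $1/2$ in place of $1/8$.
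\end{abstract}

\section{Introduction}

Many lower bounds in statistics are proved by reduction from a test between two hypotheses. In the quantum query model, the hypotheses concern an unknown unitary, and one asks how the number of queries must grow as the error probability $\delta$ decreases. Mande and de Wolf~\cite{MdW23} answered this for phase estimation: precision $\varepsilon$ costs $\Omega(\log(1/\delta)/\varepsilon)$ queries. Liu and Wang~\cite{LW26} extended the argument to composite hypotheses about a one-parameter family of unitaries, and deduced tight bounds for several testing and estimation problems.

Both papers observe that the acceptance probability is a trigonometric polynomial of low degree, and then quote the Remez inequality, which carries all of the analytic difficulty. In this paper, we prove the theorem of Liu and Wang directly, with no input from approximation theory.

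\subsection{Main results}

Following~\cite{LW26}, call a matrix function \emph{trigonometrically linear} if it has the form $Ae^{-i\theta}+Be^{i\theta}+C$ with constant matrices $A,B,C$. We write $\Theta=[-\pi,\pi)$ and use $|E|$ for the Lebesgue measure of a set $E$. Logarithms are natural.

\begin{definition}[Composite hypothesis testing~\cite{LW26}]
Fix a trigonometrically linear unitary family $U(\theta)$ and disjoint nonempty sets $\Theta_0,\Theta_1\subseteq\Theta$. An algorithm querying $U(\theta)$ solves $\mathrm{HT}(\Theta_0,\Theta_1)$ with error $\delta$ if, for $b=0,1$ and every $\theta\in\Theta_b$, it outputs $H_b$ with probability at least $1-\delta$.
\end{definition}

The result to be proved is the following.

\begin{theorem}[{Liu and Wang~\cite[Theorem~1.1]{LW26}}]\label{thm:main}
Suppose that $\Theta_0,\Theta_1$ are measurable, $|\Theta_1|\ge 3\pi/2$, and $0<\delta<1/2$. If a $T$-query quantum algorithm solves $\mathrm{HT}(\Theta_0,\Theta_1)$ with error $\delta$, then
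\[
 T\ge \frac{1}{8(|\Theta|-|\Theta_1|)}\log\frac{1-\delta}{\delta}.
\]
\end{theorem}

Our argument gives a stronger inequality, with no condition on the size of $\Theta_1$.

\begin{theorem}\label{thm:tan}
Suppose that $\Theta_1$ is measurable and $0<\delta<1/2$. If a $T$-query quantum algorithm solves $\mathrm{HT}(\Theta_0,\Theta_1)$ with error $\delta$, then
\[
 T\ge \frac{\tan(|\Theta_1|/4)}{2\pi}\,\log\frac{1-\delta}{\delta}.
\]
\end{theorem}

When $|\Theta_1|=2\pi$, both bounds are read as $+\infty$, meaning that no algorithm exists.

\paragraph{Relation to earlier proofs.}
The inequality quoted in~\cite{MdW23,LW26} is due to Erd\'elyi~\cite{Erd92}; see~\cite[Theorem~5.1.2]{BE95}. It says that a real trigonometric polynomial of degree $d$ that is bounded by $1$ outside a set of measure $s\le\pi/2$ is bounded by $e^{4ds}$ everywhere. Recent lower bounds for quantum bandits and tree search also quote inequalities of this type~\cite{LLL26,HHZ26}.

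Erd\'elyi's proof solves an extremal problem for even polynomials. It shows that an extremizer has only real zeros, moves the components of a sublevel set, and arrives at a Chebyshev polynomial; symmetrization then handles general polynomials. Tikhonov and Yuditskii~\cite{TY20} obtain the sharp inequality using conformal maps onto comb domains and harmonic measure. Gorbachev and Tikhonov~\cite{GT26} recover it from a second-variation argument in $L^p$ and a limit $p\to\infty$. The Remez inequality for algebraic polynomials has a short proof~\cite{Boj93}, but applying it through $y=\cos\theta$ gives an exponent of order $d\sqrt{s}$, which is too weak here.

The main work in~\cite{Erd92,TY20,GT26} is to show that a single arc is the worst exceptional set for polynomial growth. Our proof does not need this fact, and it involves no extremal polynomial.

\subsection{Applications}

The lower bounds of~\cite{LW26} for closeness and identity testing, Tsallis entropy, fidelity and trace distance are all deduced from Theorem~\ref{thm:main} by elementary reductions. They therefore no longer depend on the Remez inequality. In Section~\ref{sec:applications} we illustrate this with $\ell_2$-closeness testing. We also note there that the exponential Remez inequality itself follows from our argument.

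\subsection{Techniques}

\paragraph{Sending the maximum to infinity.}
Let $f(\theta)$ be the probability of the output $H_0$, and let $M$ be its maximum. We rotate the circle so that the maximum is at $\pi$, and put $x=\tan(\theta/2)$. This choice has three effects. The ratio $f/M$ becomes a \emph{monic} polynomial divided by $(1+x^2)^{2T}$. The function $\log(M/f)$ is nonnegative, so the phases outside the promise can be discarded from its integral. Finally, a set that misses only a small measure $s$ of the circle is stretched to length $\Omega(1/s)$ on the line.

\paragraph{Integrating one root at a time.}
The logarithm splits over the $4T$ roots, and each root contributes at most $\pi$ to $\int\log(M/f)\,dx$, wherever it lies. A correct algorithm makes the integrand at least $\log((1-\delta)/\delta)$ on a set of length $\Omega(1/s)$. Comparing these two estimates proves the theorem.

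\paragraph{Sources of the ideas.}
Expressing the acceptance probability as a polynomial is the method of Beals et al.~\cite{BBC+01}, used for phase oracles in~\cite{MdW23,LW26}. Our estimate~\eqref{eq:integral} is an elementary boundary form of the Poisson--Jensen inequality, and logarithmic integrals of this kind are classical~\cite{Koo88}. Remez-type inequalities have been studied through logarithmic potentials in~\cite{ELS94,And02}, and through unweighted averages of the logarithm in~\cite{Fri26} and~\cite[Proposition~1.2]{GT26}. Our contribution is the observation that, once the maximum is placed at infinity, a single integral gives the whole theorem. We are not aware of an earlier proof along these lines.

\subsection{Discussion}

The novelty we claim lies in the proof and not in the constant. Quoting the sharp inequality of~\cite{TY20} would give Theorem~\ref{thm:tan} with $4$ in place of $2\pi$. The elementary argument thus loses a factor $\pi/2$ against that bound, and gains a factor of at least $4$ over Theorem~\ref{thm:main}. The latter margin also covers Theorem~\ref{thm:main} if its logarithm is taken to base $2$.

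\section{Preliminaries}

We work in the query model of~\cite{LW26}. A $T$-query algorithm prepares the state
\[
 \ket{\psi(\theta)}=U_T\,\mathcal O_T(\theta)\,U_{T-1}\cdots U_1\,\mathcal O_1(\theta)\,U_0\ket{0}
\]
in a finite-dimensional space and measures it in the computational basis. The unitaries $U_j$ do not depend on $\theta$. Each $\mathcal O_j(\theta)$ applies $U(\theta)$ or $U(\theta)^\dagger$ to a register, possibly under a control. The probability of the output $H_0$ is
\[
 f(\theta)=\bigl\|\Pi\ket{\psi(\theta)}\bigr\|^2,
\]
where $\Pi$ projects onto the outcomes that lead to this output.

Adjoints, controls, tensor products with the identity, and shifts of $\theta$ all preserve trigonometric linearity. In particular, each $\mathcal O_j$ is trigonometrically linear, and the formula above defines a continuous, nonnegative, $2\pi$-periodic function $f$ on $\mathbb R$.

\section{Quantum Composite Hypothesis Testing}\label{sec:proof}

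We will use the following standard observation twice. If $w(t)$ is a nondecreasing function of $|t|$ and $E$ is a set of measure $2r$, then
\begin{equation}\label{eq:center}
 \int_E w(t)\,dt\ \ge\ \int_{-r}^{r}w(t)\,dt .
\end{equation}
Indeed, $E\setminus[-r,r]$ and $[-r,r]\setminus E$ have equal measure, and $w\ge w(r)$ on the first set while $w\le w(r)$ on the second.

\begin{proof}[Proof of Theorem~\ref{thm:tan}]
We have $f\le\delta$ on $\Theta_1$, and $M:=\max f\ge1-\delta$ because $\Theta_0$ is nonempty. Shifting $\theta$ modulo $2\pi$ does not change $|\Theta_1|$, so we may assume that $f(\pi)=M$. For $-\pi<\theta<\pi$, put
\[
 x=\tan(\theta/2),\qquad g(x)=f(\theta)/M .
\]
Then $0\le g\le1$ on $\mathbb R$, and $g(x)\to1$ as $x\to\infty$.

\medskip\noindent\emph{Step 1: factor.}
Since $(1+x^2)e^{\pm i\theta}=(1\pm ix)^2$, the entries of each $(1+x^2)\mathcal O_j(\theta)$ are polynomials in $x$. So are the coordinates of $(1+x^2)^T\Pi\ket{\psi(\theta)}$. Summing their squared moduli shows that $(1+x^2)^{2T}g(x)$ is a polynomial in the real variable $x$. Because $g(x)\to1$, this polynomial is monic of degree $4T$. Let $a_1,\dots,a_{4T}\in\mathbb C$ be its roots. As $g\ge0$,
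\begin{equation}\label{eq:factor}
 g(x)=\prod_{j=1}^{4T}\frac{|x-a_j|}{\sqrt{1+x^2}} .
\end{equation}

\medskip\noindent\emph{Step 2: integrate.}
For $a\in\mathbb C$ and $R>0$, inequality~\eqref{eq:center} with $w(t)=\log|t|$ gives
\[
 \int_{-R}^{R}\log|x-a|\,dx\ \ge\ \int_{-R}^{R}\log|x-\operatorname{Re}a|\,dx\ \ge\ \int_{-R}^{R}\log|x|\,dx .
\]
Hence
\[
 \int_{-R}^{R}\log\frac{\sqrt{1+x^2}}{|x-a|}\,dx
 \ \le\ \int_0^\infty\log(1+x^{-2})\,dx
 =\Bigl[x\log(1+x^{-2})+2\arctan x\Bigr]_0^\infty=\pi .
\]
Sum over the roots in~\eqref{eq:factor} and let $R\to\infty$. Since $\log(1/g)\ge0$, we obtain
\begin{equation}\label{eq:integral}
 \int_{\mathbb R}\log\frac1{g(x)}\,dx\ \le\ 4\pi T .
\end{equation}

\medskip\noindent\emph{Step 3: restrict to the alternative.}
The integrand in~\eqref{eq:integral} is nonnegative everywhere, and is at least $L:=\log((1-\delta)/\delta)>0$ when $\theta\in\Theta_1$. Substituting $dx=\frac12\sec^2(\theta/2)\,d\theta$ and applying~\eqref{eq:center} to this weight on $(-\pi,\pi)$, we conclude that
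\[
 4\pi T\ \ge\ L\int_{\Theta_1}\tfrac12\sec^2(\theta/2)\,d\theta
 \ \ge\ L\int_{-|\Theta_1|/2}^{|\Theta_1|/2}\tfrac12\sec^2(\theta/2)\,d\theta
 \ =\ 2L\tan\frac{|\Theta_1|}{4}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=|\Theta|-|\Theta_1|\le\pi/2$. Convexity of $\tan$ on $[0,\pi/4]$ gives $\tan(s/4)\le s/\pi$, so $\tan(|\Theta_1|/4)=\cot(s/4)\ge\pi/s$. By Theorem~\ref{thm:tan},
\[
 T\ \ge\ \frac1{2s}\log\frac{1-\delta}{\delta}\ \ge\ \frac1{8s}\log\frac{1-\delta}{\delta}. \qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

We record two consequences. Neither is used in Section~\ref{sec:proof}.

\subsection{\texorpdfstring{$\ell_2$}{l2}-closeness testing}

In the purified access model, a distribution is given by a unitary: applying it to $\ket0$ and measuring a designated register produces a sample. The reduction below is that of~\cite{LW26}. With Theorem~\ref{thm:tan} it yields an explicit bound.

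\begin{corollary}
Let $0<\varepsilon<1/\sqrt2$ and $0<\delta<1/2$. Given purified access to distributions $p,q$ on at least two points, distinguishing $p=q$ from $\|p-q\|_2\ge\varepsilon$ with error $\delta$ takes at least
\[
 \frac{\sqrt{1-2\varepsilon^2}}{2\sqrt2\,\pi\varepsilon}\,\log\frac{1-\delta}{\delta}
\]
queries.
\end{corollary}

\begin{proof}
It suffices to use two points of the domain. Give $p=(1/2,1/2)$ a fixed oracle, and give $q$ the trigonometrically linear oracle $H\operatorname{diag}(1,e^{i\theta})H$, where $H$ is the Hadamard gate. Then $q=(\cos^2(\theta/2),\sin^2(\theta/2))$ and $\|p-q\|_2=|\cos\theta|/\sqrt2$. A tester therefore solves $\mathrm{HT}(\{\pi/2\},\Theta_1)$ for $\Theta_1=\{\theta:|\cos\theta|\ge\sqrt2\,\varepsilon\}$. This set has measure $4\arccos(\sqrt2\,\varepsilon)$, so $\tan(|\Theta_1|/4)=\sqrt{1-2\varepsilon^2}/(\sqrt2\,\varepsilon)$. Now apply Theorem~\ref{thm:tan}.
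\end{proof}

\subsection{The exponential Remez inequality}

Steps 2 and 3 make no reference to the algorithm, so they apply to any trigonometric polynomial.

\begin{corollary}
Let $p(\theta)=\sum_{k=-d}^{d}c_ke^{ik\theta}$ with $c_k\in\mathbb C$, and let $E\subseteq\Theta$ be measurable with $0<|E|<2\pi$. Then
\[
 \max_{\Theta}|p|\ \le\ \exp\bigl(\pi d\tan(|E|/4)\bigr)\sup_{\Theta\setminus E}|p| .
\]
For $|E|\le\pi$, the exponential factor is at most $e^{d|E|}$.
\end{corollary}

\begin{proof}
Assume $p\ne0$, and shift $\theta$ so that $|p|$ is largest at $\pi$. With $x=\tan(\theta/2)$, we have $(1+x^2)^de^{ik\theta}=(1+ix)^{d+k}(1-ix)^{d-k}$. Thus $(1+x^2)^dp(\theta)/p(\pi)$ is a polynomial in $x$, and letting $x\to\infty$ shows that it is monic of degree $2d$. So $g(x)=|p(\theta)/p(\pi)|\le1$ has the form~\eqref{eq:factor} with $2d$ factors. Steps 2 and 3, applied with $\Theta_1=\Theta\setminus E$ and $L=\log(|p(\pi)|/\sup_{\Theta_1}|p|)$, give $2\pi d\ge2L\cot(|E|/4)$. This is the first claim, and the second follows from $\tan(|E|/4)\le|E|/\pi$.
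\end{proof}

\end{document}
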